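# Indirect Elicitation Yields Calibration in Twice the Dimension for Almost Every Target Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect elicitation (IE) is much easier to arrange than calibration, but a convex surrogate that satisfies IE need not be calibrated. We show that it can almost always be replaced by one that is. Suppose some convex surrogate of dimension $d$ indirectly elicits a discrete target. Then, after any positive amount of label noise, the target has two calibrated surrogates of dimension at most $2d$: one smooth and strongly convex, the other polyhedral. We deduce that, outside a nowhere dense null set of loss matrices, the least dimensions needed for IE, calibration, polyhedral calibration and strongly convex calibration agree up to a factor of two. Some exceptions are unavoidable. A new topological lower bound shows that strongly convex calibrated surrogates for $n$-class ordinal regression need $n-1$ dimensions, although one convex dimension suffices. It also yields a target for which strongly convex, differentiable surrogates achieve IE in two dimensions but need at least $n-2$ for calibration.

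## 1 Introduction

A discrete prediction task is usually learned by fitting $d$ real-valued scores under a convex *surrogate loss* and then decoding the scores with a link function. The procedure is statistically consistent for the *target loss* exactly when the surrogate and link are *calibrated* [Bartlett et al., 2006; Tewari and Bartlett, 2007; Ramaswamy and Agarwal, 2016]. With $n$ labels, $d=n-1$ always suffices. Since $n$ can be enormous, the designer wants a calibrated surrogate whose *prediction dimension* $d$ is far smaller.

Calibration constrains all approximate minimizers of the surrogate. *Indirect elicitation* (IE) constrains only exact minimizers, which makes it much easier to work with. The two conditions coincide for polyhedral surrogates [Finocchiaro et al., 2024] and for one-dimensional differentiable ones, but Khurana et al. [2025] showed that they differ in general. They introduced *strong IE*, proved that it characterizes calibration for strongly convex, differentiable surrogates, and proposed using it to study prediction dimension. These results concern a fixed surrogate. A designer, however, is free to change the surrogate. *If a target can be indirectly elicited in a few dimensions, does it have a calibrated surrogate in a few dimensions?* We show that for almost every target it does, and that the calibrated surrogate can be chosen strongly convex or polyhedral.

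**Theoretical Contributions.** Our main result converts any convex $d$-dimensional surrogate that satisfies IE into surrogates of dimension at most $2d$ that are exactly calibrated on any prescribed compact set of full-support distributions (Theorem 3). The original surrogate need not be differentiable or have bounded minimizers. It follows that four natural notions of prediction dimension agree up to a factor of two for almost every loss matrix, with calibration now required on the whole simplex (Theorem 4). We also prove that strong IE needs at least as many dimensions as the length of the longest chain of optimal report sets (Theorem 1). This bound shows that exceptional targets exist, and that within the strongly convex class the gap between IE and calibration is unbounded (Theorem 2).

**Significance for Design.** Up to a factor of two and an arbitrarily small amount of noise, dimension questions can be settled in whichever class of surrogates is most convenient. An upper bound requires only IE. A lower bound need only be proved for polyhedral surrogates, or for smooth, strongly convex ones. We illustrate the results on ordinal regression and abstention (§4) and close with the cases that remain open (§5).

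**Related Work.** Ramaswamy and Agarwal [2016] introduced the convex calibration dimension. They bounded it above by the affine dimension of the loss matrix and below using feasible subspaces. Agarwal and Agarwal [2015] and Finocchiaro et al. [2021] obtained lower bounds through IE. In dimension one, the targets that admit IE, calibrated and polyhedral surrogates are the same [Finocchiaro et al., 2020]. These targets also admit differentiable surrogates [Khurana et al., 2025]. When their decision boundaries are separated, they admit surrogates with Lipschitz minimizers [Finocchiaro et al., 2026]. Beyond dimension one, we know of no published bound on the dimension needed for calibration in terms of the dimension needed for IE. Nueve et al. [2024] study calibration on restricted sets of distributions, using low-noise sets.

Our constructions adapt two earlier ideas. One statistic selects which further statistics to estimate, as in conditional elicitation [Emmer et al., 2015]. The target's Bayes risk is added to that of a base loss, as in Cao et al. [2025].

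## 2 Background and Preliminaries

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $\ell:\mathcal R\to\mathbb R^n$ | Target loss | $L:\mathbb R^d\to\mathbb R^n$ | Surrogate loss |
| $\gamma,\ \gamma_r$ | Target property, level set | $\Gamma,\ \Gamma_u$ | Surrogate property, level set |
| $\Delta_n^\circ$ | Full-support distributions | $\ell^\delta$ | Target under label noise $\delta$ |
| $t(\ell)$ | Tie dimension | $h(\ell)$ | Height |

### 2.1 Targets, Surrogates and Label Noise

There are $n\ge2$ labels and $k$ reports, $\mathcal R=[k]$. A **target loss** $\ell:\mathcal R\to\mathbb R^n$ charges $\ell(r)_y$ for report $r$ on label $y$; we identify it with a $k\times n$ matrix. We write $\Delta_n$ for the probability simplex, $e_y$ for its vertices, and $|\cdot|$ for the Euclidean norm.

A **surrogate** of dimension $d\ge0$ is a map $L:\mathbb R^d\to\mathbb R^n$ whose components are convex and bounded below. Terms such as *strongly convex*, *smooth* (meaning $C^\infty$) and *polyhedral* refer to every component. A **link** is a map $\psi:\mathbb R^d\to\mathcal R$. The following assumption of Khurana et al. [2025] holds for all strongly convex surrogates. We use it only in lower bounds.

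**Assumption 1.** Every component of $L$ has a nonempty, compact set of minimizers.

For $\delta\in(0,1)$, let $T_\delta=(1-\delta)I+\frac\delta n\mathbf 1\mathbf 1^\top$. The **noisy target** $\ell^\delta(r):=T_\delta\ell(r)$ is the expected loss when the label is resampled uniformly with probability $\delta$.

### 2.2 Calibration, Indirect Elicitation and Prediction Dimension

Let $\gamma(p)=\arg\min_r\langle p,\ell(r)\rangle$ and $\Gamma(p)=\arg\min_u\langle p,L(u)\rangle$. Their level sets $\gamma_r=\{p:r\in\gamma(p)\}$ and $\Gamma_u=\{p:u\in\Gamma(p)\}$ are closed and convex. The target is *non-redundant* if every report is the unique optimum at some $p$. The *Bayes risk* and *regret* of $L$ are
$$\underline L(p)=\inf_u\langle p,L(u)\rangle,\qquad R_L(u,p)=\langle p,L(u)\rangle-\underline L(p),$$
and $\underline\ell$ and $R_\ell$ are defined in the same way.

**Definition 1 (Calibration).** $L$ is *calibrated for $\ell$ on $Q\subseteq\Delta_n$* if there is a link $\psi$ such that, for every $p\in Q$,
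$$\inf\{R_L(u,p):\psi(u)\notin\gamma(p)\}>0.$$

**Definition 2 (IE and Strong IE).** Suppose $\Gamma(p)\neq\emptyset$ for all $p\in\Delta_n$. Then $L$ *indirectly elicits* $\ell$ if each $\Gamma_u$ lies in some $\gamma_r$. It satisfies *strong IE on $Q$* if $\gamma(p)=\gamma(q)$ for every $u$ and all $p,q\in\Gamma_u\cap Q$.

When $Q$ is omitted, it is all of $\Delta_n$.

**Definition 3 (Prediction Dimensions).** Let $d_{\rm IE}(\ell)$, $d_{\rm cal}(\ell)$, $d_{\rm poly}(\ell)$ and $d_{\rm sc}(\ell)$ be the least dimensions of a surrogate that, respectively,

- indirectly elicits $\ell$;
- is calibrated for $\ell$;
- is polyhedral and calibrated for $\ell$;
- is smooth, strongly convex and calibrated for $\ell$.

Write $d_{\min}(\ell)$ and $d_{\max}(\ell)$ for the smallest and largest of the four.

The first two are known as the convex elicitation complexity and the convex calibration dimension. Polyhedral and strongly convex surrogates attain their Bayes risks, and for such surrogates calibration implies IE. Hence $d_{\min}=\min\{d_{\rm IE},d_{\rm cal}\}$ and $d_{\max}=\max\{d_{\rm poly},d_{\rm sc}\}$. Squared loss on $n-1$ label indicators gives $d_{\rm sc}\le n-1$.

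**Definition 4 (Ties and Height).** A *tie set* is a nonempty subset of $\gamma(p)$ for some $p\in\Delta_n^\circ$. For a tie set $A$, let $V_A=\operatorname{span}\{\ell(r)-\ell(r'):r,r'\in A\}$. The *tie dimension* $t(\ell)$ is the largest dimension of any $V_A$. The *height* $h(\ell)$ is the largest $m$ for which there are $p_0,\dots,p_m\in\Delta_n$ with
$$\gamma(p_0)\supsetneq\gamma(p_1)\supsetneq\dots\supsetneq\gamma(p_m).$$

The tie dimension is the feasible-subspace lower bound of Ramaswamy and Agarwal [2016], restricted to full-support distributions. The height also takes account of ties on the boundary of the simplex.

## 3 Motivating Counterexamples and Main Results

One might hope that all four dimensions are comparable for every target. We first show that they are not. The counterexamples rely on distributions with zero entries, and our main theorem shows that nothing else can go wrong.

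### 3.1 IE can be far cheaper than calibration under strong convexity

**Theorem 1.** *Let $L$ be a surrogate of dimension $d$. Then $d\ge h(\ell)$ in each of the following cases.*

*(a) $\ell$ is non-redundant, $L$ is calibrated for $\ell$, and there is a continuous map $f$ on $\Delta_n$ with $f(p)\in\Gamma(p)$. Such a map exists whenever $L$ is strictly convex and satisfies Assumption 1.*

*(b) $L$ satisfies Assumption 1 and strong IE.*

*Proof sketch:* Take a chain $p_0,\dots,p_m$ as in Definition 4. The optimal set of a mixture of these distributions reveals the largest index used. If $d<m$, the topological Radon theorem produces two mixtures that use disjoint sets of indices and share a surrogate minimizer. Either hypothesis forces them to have the same optimal set, which is impossible. See Appendix A. ∎

**Example 1 (Capacity planning).** Let $n\ge3$ and $k=n-1$. The labels are $0,1,\dots,k$, and the report is a capacity $r\in[k]$. Label $y\ge1$ charges for unmet demand, and label $0$ charges for idle capacity:
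$$\ell_{\rm cap}(r)_y=\max\{y-r,0\}\quad(y\ge1),\qquad \ell_{\rm cap}(r)_0=r^2/2.$$
Here $\gamma(e_y)=\{y,\dots,k\}$ for $y\ge1$, so $h(\ell_{\rm cap})\ge n-2$. The target is non-redundant, since $r$ is the unique optimum at $(1-\varepsilon)e_r+\varepsilon e_0$ for small $\varepsilon>0$.

**Theorem 2.** *The target $\ell_{\rm cap}$ is indirectly elicited by a strongly convex, differentiable surrogate of dimension $2$. Every strongly convex surrogate calibrated for it has dimension at least $n-2$.*

*Proof sketch:* The lower bound is Theorem 1. The planar surrogate encodes an optimal report in polar coordinates. When $p_0=0$, its minimizer is the origin, which can be linked to $k$. IE therefore never has to distinguish the distributions that form the long chain. See Appendix B. ∎

Dimension two is the first place where this can happen, by the one-dimensional equivalence of Khurana et al. [2025].

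### 3.2 IE yields calibration away from the boundary

Suppose that $L$ is differentiable and $\Gamma_u\subseteq\gamma_{r_0}$. Then $\Gamma_u$ is a linear subspace intersected with $\Delta_n$, so any full-support $p\in\Gamma_u$ lies in its relative interior. If $r\in\gamma(p)$, the linear function $\langle\cdot,\ell(r)-\ell(r_0)\rangle$ is nonnegative on $\Gamma_u$ and zero at $p$. It therefore vanishes on $\Gamma_u$; a similar observation appears in Finocchiaro et al. [2021]. Thus, for differentiable surrogates, IE implies strong IE on $\Delta_n^\circ$.

Any convex surrogate can be made smooth and strongly convex by a small perturbation. This moves its level sets, so IE then holds only approximately. Our main theorem restores exactness with $t(\ell)$ additional coordinates.

**Theorem 3.** *Suppose a surrogate of dimension $d$ indirectly elicits $\ell$ or is calibrated for $\ell$. Then $t(\ell)\le d$. Moreover, for every compact $Q\subseteq\Delta_n^\circ$, each of the following exists in dimension at most $d+t(\ell)\le2d$:*

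*(a) a smooth, strongly convex surrogate that satisfies strong IE and is calibrated on $Q$;*

*(b) a polyhedral surrogate $M$, with a link $\psi$ and a constant $C$, such that $R_\ell(\psi(w),p)\le C\,R_M(w,p)$ for all $w$ and all $p\in Q$. In particular, $M$ is calibrated on $Q$.*

*Proof sketch:* Any convex set on which the surrogate's Bayes risk is affine lies in one target level set (Lemma 1). This property survives regularization up to an arbitrarily small error (Lemma 2). A quantitative form of the observation above then shows that the regularized minimizer $u$ narrows the optimal reports down to a single tie set (Lemma 3).

Choosing exactly within a tie set takes at most $t(\ell)\le d$ linear statistics of $p$ (Lemma 4). The required statistics depend on $u$, but a generic projection lets all tie sets share the same $t(\ell)$ coordinates. If these coordinates enter the loss with a small enough weight, the curvature in $u$ keeps the joint loss convex. See Appendices C and D. ∎

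### 3.3 The four dimensions are comparable for almost every target

Label noise maps the simplex into a compact subset of its interior. Theorem 3 therefore gives surrogates that are calibrated for $\ell^\delta$ on all of $\Delta_n$. Moreover, every loss matrix is itself a noisy version of a nearby matrix.

**Theorem 4.** *Fix $n$ and $k$.*

*(i) For every $\ell$ and every $\delta\in(0,1)$, we have $d_{\max}(\ell^\delta)\le d_{\min}(\ell)+t(\ell)\le2\,d_{\min}(\ell)$.*

*(ii) There is a nowhere dense set $E\subseteq\mathbb R^{k\times n}$ of Lebesgue measure zero such that*
$$d_{\max}(\ell)\le2\,d_{\min}(\ell)\qquad\text{for all }\ell\notin E.$$

*(iii) For every $\ell$, at most $n-1$ values of $\delta\in(0,1)$ have $\ell^\delta\in E$.*

*Proof sketch:* The proof of Theorem 3 uses only the least dimension $a(\ell)$ in which IE holds to arbitrary accuracy. This integer is lower semicontinuous in $\ell$, and adding noise cannot increase it. We take $E$ to be the set of targets at which removing any amount of noise increases it. See Appendix E. ∎

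Part (ii) does not merely reflect that typical matrices need many dimensions. For example, near $\ell(r)_y=(r-y)^2$ the increments $\ell(r+1)-\ell(r)$ remain increasing in $r$. Linear interpolation then gives $d_{\rm IE}\le1$ on an open set of matrices.

## 4 Applications

### 4.1 Lower bounds

Theorem 4(i) transfers lower bounds between classes. If strong IE rules out smooth, strongly convex surrogates of dimension below $D$ for even one $\ell^\delta$, then every convex surrogate calibrated for $\ell$ has dimension at least $D/2$. The next example shows that this inference fails without noise.

**Example 2 (Ordinal regression).** Let $\ell(r)_y=\|r-y\|_1$ for $r,y\in[g]^m$, so that there are $m$ attributes with $g$ grades each. The surrogate $\|u-y\|_1$ on $\mathbb R^m$ satisfies IE by rounding.

Put mass $1/2$ on each of $(1,\dots,1)$ and $b\in[g]^m$. The optimal reports form the box $\{r:r\le b\}$. Lowering $b$ one step at a time shows that $h(\ell)\ge m(g-1)$. Conversely, squared loss on the $m(g-1)$ indicators $\mathbf 1\{y_i\le j\}$ with $j<g$ is calibrated, since $\ell(r)_y$ is affine in them [Ramaswamy et al., 2013]. Theorems 1 and 4 give
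$$d_{\rm sc}(\ell)=m(g-1),\qquad d_{\rm sc}(\ell^\delta)\le2m\quad\text{for all }\delta\in(0,1).$$

For $m=1$, a strongly convex surrogate for the median thus needs as many dimensions as estimating the whole label distribution. By Theorem 1(b), no smaller surrogate obeying Assumption 1 satisfies strong IE, even though calibrated one-dimensional surrogates exist.

### 4.2 Design of strongly convex surrogates

Some familiar targets already have the decision regions of a noisy target. For these, no modification of the problem is needed.

**Example 3 (Abstention).** Take $n\ge3$ classes, with cost $1$ for an error and cost $\alpha$ for abstaining. At $\alpha=1/2$, Ramaswamy et al. [2018] give a polyhedral calibrated surrogate of dimension $\lceil\log_2n\rceil$. At most two reports tie at a full-support distribution, so $t=1$.

For $\alpha\in(0,1/2)$, choose $\delta$ with $(1-\delta)(1-\alpha)+\delta/n=1/2$. The cost-$\alpha$ target then has the same property $\gamma$ as the noisy cost-$1/2$ target. By Theorem 4(i), it has a smooth, strongly convex, calibrated surrogate of dimension at most $\lceil\log_2n\rceil+1$.

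## 5 Discussion and Future Directions

For almost every target, IE determines the dimension of consistent convex learning up to a factor of two, even if strong convexity or polyhedrality is required. Any larger gap is caused by the boundary of the simplex.

**Exceptional targets.** We have not determined whether $d_{\rm cal}$ is bounded in terms of $d_{\rm IE}$ for every noiseless target. This matters because structured targets can lie in $E$, as Example 2 shows. Theorem 2 does not answer the question, since its lower bound concerns strongly convex surrogates.

**Constants.** We do not know whether the factor of two is optimal. Our constructions control only the dimension. Their description length, conditioning and regret constants come from compactness arguments and may deteriorate as $\delta\to0$. It would be useful to quantify this dependence.

## References

A. Agarwal and S. Agarwal. On consistent surrogate risk minimization and property elicitation. *COLT*, 2015.

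E. G. Bajmóczy and I. Bárány. On a common generalization of Borsuk's and Radon's theorem. *Acta Math. Acad. Sci. Hungar.*, 34, 1979.

P. Bartlett, M. Jordan, and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 101, 2006.

Y. Cao, H. Bao, L. Feng, and B. An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. arXiv:2505.09432, 2025.

S. Emmer, M. Kratz, and D. Tasche. What is the best risk measure in practice? A comparison of standard measures. *Journal of Risk*, 18, 2015.

J. Finocchiaro, R. Frongillo, and B. Waggoner. Embedding dimension of polyhedral losses. *COLT*, 2020.

J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of convex surrogates. *NeurIPS*, 2021.

J. Finocchiaro, R. Frongillo, and B. Waggoner. An embedding framework for the design and analysis of consistent polyhedral surrogates. *JMLR*, 25, 2024.

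J. Finocchiaro, V. Ganson, and D. Khurana. Smoothed elicitation complexity for approximate $\Gamma$-calibration of discrete classification tasks. arXiv:2605.23017, 2026.

D. Khurana, A. Thilagar, D. Kimpara, and R. Frongillo. Consistency conditions for differentiable surrogate losses. arXiv:2505.13760, 2025.

E. Nueve, B. Waggoner, D. Kimpara, and J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.

H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 17, 2016.

H. Ramaswamy, S. Agarwal, and A. Tewari. Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. *NeurIPS*, 2013.

H. Ramaswamy, A. Tewari, and S. Agarwal. Consistent algorithms for multiclass classification with an abstain option. *Electronic Journal of Statistics*, 12, 2018.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

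A. Tewari and P. Bartlett. On the consistency of multiclass classification methods. *JMLR*, 8, 2007.

## Appendix A: The Height Bound

We use the topological Radon theorem [Bajmóczy and Bárány, 1979]: *for every continuous map from a $(d+1)$-dimensional simplex to $\mathbb R^d$, two disjoint faces have intersecting images.*

**Proof of Theorem 1.** Let $p_0,\dots,p_m$ be a chain with $m=h(\ell)$, and suppose $d<m$. For a probability vector $\lambda$ on $\{0,\dots,m\}$, put $p_\lambda=\sum_i\lambda_ip_i$. Some report is optimal at every $p_i$, so $R_\ell(r,p_\lambda)=\sum_i\lambda_iR_\ell(r,p_i)$. Thus $\gamma(p_\lambda)=\gamma(p_i)$, where $i$ is the largest index with $\lambda_i>0$. In particular,
$$\gamma(p_\lambda)\ne\gamma(p_{\lambda'})\quad\text{whenever $\lambda$ and $\lambda'$ have disjoint supports.}\tag{1}$$

*Case (a).* Apply the Radon theorem to $\lambda\mapsto f(p_\lambda)$ on a $(d+1)$-dimensional face. By (1), it gives $p,q$ with $f(p)=f(q)$ and $\gamma(p)\ne\gamma(q)$. After swapping them if necessary, take $r\in\gamma(p)\setminus\gamma(q)$.

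We now follow the necessity argument of Khurana et al. [2025]. Choose $p'$ with $\gamma(p')=\{r\}$, and set $p^s=(1-s)p+sp'$ for $s\in(0,1)$. Then $\gamma(p^s)=\{r\}$, so a calibrated link sends $f(p^s)$ to $r$. As $s\to0$, we have $f(p^s)\to f(q)$ and hence $R_L(f(p^s),q)\to0$. This contradicts calibration at $q$.

*Existence of continuous minimizers.* Under Assumption 1, every sublevel set of every component is bounded [Rockafellar, 1970, Corollary 8.7.1]. For $\varepsilon\ge0$, the function $\langle p,L(u)\rangle+\varepsilon|u|^2$ therefore has a minimizer. Every minimizer lies in the fixed compact set
$$X=\{u:\min_yL(u)_y\le\max_yL(0)_y\}.$$
For fixed $\varepsilon$, the set of minimizers has a closed graph in $p$. If the minimizer is always unique, it is therefore continuous in $p$. This applies when $\varepsilon>0$, and also when $\varepsilon=0$ and $L$ is strictly convex.

*Case (b).* Let $f_j$ be the minimizer map for $\varepsilon=1/j$. The Radon theorem gives $\lambda^j,\lambda'^j$ with disjoint supports and $f_j(p_{\lambda^j})=f_j(p_{\lambda'^j})=:u_j\in X$. Pass to a subsequence on which the two supports are fixed and $(\lambda^j,\lambda'^j,u_j)\to(\lambda,\lambda',u)$. The limits have disjoint supports, and $u\in\Gamma(p_\lambda)\cap\Gamma(p_{\lambda'})$. By (1), strong IE fails. ∎

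## Appendix B: A Planar Surrogate

**Proof of Theorem 2.** The lower bound follows from Example 1 and Theorem 1(a). It remains to construct the surrogate.

*An equation for the optimal report.* Fix a smooth nondecreasing $g:\mathbb R\to[-1,0]$ equal to $-1$ on $(-\infty,-\frac12]$ and to $0$ on $[\frac12,\infty)$. For $y\in[k]$, let $\varphi_y(x)=\int_0^xg(\tau-y)\,d\tau$. This function is convex, with $|\varphi_y'|\le1$ and $|\varphi_y(x)|\le|x|$. Define
$$D_p(x)=p_0x+\sum_{y\ge1}p_y\varphi_y'(x).$$
Then $D_p$ is nondecreasing, and for $1\le r<k$,
$$D_p(r+\tfrac12)=\langle p,\ell_{\rm cap}(r+1)-\ell_{\rm cap}(r)\rangle.$$
Consequently, if $D_p(x)=0$, then any element of $[k]$ nearest to $x$ belongs to $\gamma(p)$.

*The surrogate.* Write $u=(s\cos\theta,s\sin\theta)$ with $s=|u|$. Let $\xi$ be a smooth $2\pi$-periodic function with $\xi(\theta)=2\sin(\theta/2)$ for $|\theta|\le\pi/2$. For $\eta>0$ and $u\ne0$, put
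$$x(u)=\frac{\xi(\theta)}{\eta s},\qquad w(u)=\eta^2s^3,\qquad W_y(u)=w(u)\,\varphi_y(x(u)),$$
and set $W_y(0)=0$. Define
$$L(u)_0=\tfrac12|u|^2-u_1,\qquad L(u)_y=\tfrac12|u|^2+W_y(u)\quad(y\ge1).$$

*Strong convexity.* For $j=0,1,2$, the $j$-th derivatives of $x$ are $O(\eta^{-1}s^{-1-j})$ and those of $w$ are $O(\eta^2s^{3-j})$. Hence there is a constant $C$, depending only on $\xi$, such that away from the origin
$$|W_y|\le C\eta s^2,\qquad|\nabla W_y|\le C\eta s,\qquad\big\|\nabla^2W_y-w\,\varphi_y''(x)\,\nabla x\nabla x^\top\big\|\le C\eta.$$
Thus $W_y$ is continuously differentiable, with $\nabla W_y(0)=0$.

Fix $\eta\le1/(2C)$. Since $w\varphi_y''\ge0$, the function $L(u)_y-|u|^2/4$ has a positive semidefinite Hessian away from the origin. It is convex on every segment that avoids the origin, and by continuity on every segment. So $L$ is strongly convex and differentiable.

*Indirect elicitation.* If $p\in\Gamma_u$, then
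$$u+\sum_{y\ge1}p_y\nabla W_y(u)=(p_0,0).$$
If $u=0$, this gives $p_0=0$, so $k\in\gamma(p)$.

If $u\ne0$, taking the inner product with $u$ gives $p_0u_1\ge s^2/2>0$. We may therefore take $|\theta|<\pi/2$, where $\xi'>0$ and $\xi\xi'=\sin\theta$. The angular derivative of the expected loss must vanish:
$$0=p_0s\sin\theta+\eta s^2\xi'(\theta)\sum_{y\ge1}p_y\varphi_y'(x(u))=\eta s^2\xi'(\theta)\,D_p(x(u)).$$
Hence $\Gamma_u\subseteq\gamma_r$, where $r$ is an element of $[k]$ nearest to $x(u)$. ∎

## Appendix C: From Indirect Elicitation to Tie Sets

Call a surrogate $F$ *regular* if $F(u)=K(u)+\frac\mu2|u|^2\mathbf 1$ for a smooth surrogate $K$ and some $\mu>0$. Its expected loss has a unique minimizer $f(p)$, characterized by $\nabla F(f(p))^\top p=0$. The map $f$ is continuous, as shown in Appendix A.

Call $F$ *$(Q,\varepsilon)$-accurate* for $\ell$ if, for each $u$, some report has target regret at most $\varepsilon$ at every $p\in Q$ with $f(p)=u$. Let $a(\ell)$ be the least $d$ such that, for every compact $Q\subseteq\Delta_n^\circ$ and every $\varepsilon>0$, there is a $(Q,\varepsilon)$-accurate regular surrogate of dimension $d$.

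**Lemma 1.** *Suppose $L$ indirectly elicits $\ell$ or is calibrated for $\ell$. If $\underline L$ is affine on a nonempty convex set $S\subseteq\Delta_n$, then $S\subseteq\gamma_r$ for some $r$.*

*Proof.* Take $p$ in the relative interior of $S$. We choose a report $r$ and a sequence $u_j$ with $R_L(u_j,p)\to0$. Under IE, take a constant sequence $u_j=u\in\Gamma(p)$ and $r$ with $\Gamma_u\subseteq\gamma_r$. Under calibration, take a minimizing sequence on which the link has a constant value $r$.

Given $q\in S$, write $p=\theta q+(1-\theta)q'$ with $q'\in S$ and $\theta\in(0,1)$. The function $R_L(u_j,\cdot)$ is affine and nonnegative on $S$. Therefore $R_L(u_j,q)\le R_L(u_j,p)/\theta\to0$. Under either hypothesis, this forces $r\in\gamma(q)$. ∎

**Lemma 2.** $a(\ell)\le d_{\min}(\ell)$.

*Proof.* Let $L$ be as in Lemma 1, with dimension $d$. Let $\omega_j$ be a smooth, even probability density supported in the ball of radius $1/j$. Then
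$$F_j(u)=(L*\omega_j)(u)+\tfrac1j|u|^2\mathbf 1$$
is regular. Jensen's inequality gives $F_j\ge L$, and continuity of $L$ gives $F_j\to L$ pointwise. Hence $\underline{F_j}\to\underline L$ pointwise. These are finite concave functions, so the convergence is uniform on compact subsets of $\Delta_n^\circ$ [Rockafellar, 1970, Theorem 10.8].

Suppose that for some $Q$ and $\varepsilon$, no $F_j$ is $(Q,\varepsilon)$-accurate. Then one level set of $F_j$ contains points $q_{j,r}\in Q$, one for each $r\in\mathcal R$, with $R_\ell(r,q_{j,r})>\varepsilon$. Pass to a subsequence with $q_{j,r}\to q_r$ for every $r$.

A Bayes risk is affine on each level set. Uniform convergence on $\operatorname{conv}Q$ therefore gives
$$\underline L\Big(\sum_r\lambda_rq_r\Big)=\sum_r\lambda_r\underline L(q_r)$$
for every probability vector $\lambda$. By Lemma 1, some report $r$ is optimal at all of $q_1,\dots,q_k$. This contradicts $R_\ell(r,q_r)\ge\varepsilon$. ∎

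*Remark.* Lemma 2 also holds if $L$ is defined only on a convex set $X$, as Ramaswamy and Agarwal [2016] allow. Work in the affine hull of $X$, and exhaust its interior by increasing compact convex sets $X_j$. If the components of $L$ are $c_j$-Lipschitz on $X_j$, define $L_j(u)_y=\min_{v\in X_j}\{L(v)_y+c_j|u-v|\}$. This surrogate agrees with $L$ on $X_j$, and $L_j(u)$ dominates the value of $L$ at the projection of $u$ onto $X_j$. Hence $\underline{L_j}\downarrow\underline L$. Regularizing each $L_j$ finely enough gives a sequence $F_j$ to which the proof applies.

**Lemma 3.** *Let $Q\subseteq\Delta_n^\circ$ be nonempty and compact. There are a regular surrogate $F$ of dimension $a(\ell)$ and a number $\rho>0$ with the following property. If*
$$A(z,s):=\bigcup\{\gamma(p):p\in Q,\ |f(p)-z|\le s\},$$
*then for every $z$, the set $A(z,\rho)$ is empty or a tie set.*

*Proof.* If a nonempty $A\subseteq\mathcal R$ is not a tie set, the continuous function $\max_{r\in A}R_\ell(r,\cdot)$ is positive on $Q$. There are finitely many such $A$. So there is $\beta>0$ such that
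$$\{r:R_\ell(r,q)\le\beta\}\text{ is a tie set for every }q\in Q.\tag{2}$$
Let $c>0$ be the smallest coordinate of any point of $Q$, and let $Q'=\{p\in\Delta_n:\min_yp_y\ge c/2\}$. Choose $F$ to be $(Q',\varepsilon)$-accurate, where $\varepsilon(1+2/c)=\beta$.

Fix $q\in Q$. Let $r_0$ have regret at most $\varepsilon$ on $\{p\in Q':f(p)=f(q)\}$. Consider any $p\in Q$ with $f(p)=f(q)$ and any $r\in\gamma(p)$. The point $p'=p+\frac c2(p-q)$ lies in $Q'$. It also satisfies $f(p')=f(q)$, because the first-order condition is linear in the distribution.

For $G(x)=\langle x,\ell(r)-\ell(r_0)\rangle$, we have $G(p)\le0$ and $G(p')\ge-\varepsilon$. Hence
$$\tfrac c2\,G(q)=(1+\tfrac c2)G(p)-G(p')\le\varepsilon,$$
and $R_\ell(r,q)=G(q)+R_\ell(r_0,q)\le\beta$. By (2), $A(f(q),0)$ is a tie set.

Now suppose that no $\rho>0$ works. Then there is a fixed nonempty set $A$, not a tie set, with $A=A(z_j,\rho_j)$ along a sequence $\rho_j\to0$. For each $r\in A$, choose $p_{j,r}\in Q\cap\gamma_r$ with $|f(p_{j,r})-z_j|\le\rho_j$. Along a subsequence, $p_{j,r}\to p_r\in Q\cap\gamma_r$. By continuity, all the $f(p_r)$ equal one point $u\in f(Q)$. Thus $A\subseteq A(u,0)$ is a tie set, a contradiction. ∎

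The next lemma is an approximate form of the feasible-subspace bound.

**Lemma 4.** $t(\ell)\le a(\ell)$.

*Proof.* Put $d=a(\ell)\le n-1$, and fix $p\in\Delta_n^\circ$. Choose $c>0$ so that $Q=\{p+x:x\perp\mathbf 1,\ |x|\le c\}$ lies in $\Delta_n^\circ$. Let $F_j$ be a $(Q,1/j)$-accurate regular surrogate of dimension $d$, with minimizer $u_j$ at $p$. Let $r_j$ be the report that accuracy provides for $u_j$.

Choose a subspace $W_j\subseteq\mathbf 1^\perp\cap\ker\nabla F_j(u_j)^\top$ of dimension $n-1-d$. For $x\in W_j$ with $|x|\le c$, both $p+x$ and $p-x$ have minimizer $u_j$. So for $r\in\gamma(p)$,
$$\langle p\pm x,\ell(r)-\ell(r_j)\rangle\ge-1/j,\qquad\langle p,\ell(r)-\ell(r_j)\rangle\le0.$$
It follows that $|\langle x,\ell(r)-\ell(r')\rangle|\le2/j$ for all $r,r'\in\gamma(p)$.

Taking a convergent subsequence of orthonormal bases yields a subspace $W\subseteq\mathbf 1^\perp$ of dimension $n-1-d$ that is orthogonal to $V_{\gamma(p)}$. The vector $p\notin W$ is also orthogonal to $V_{\gamma(p)}$. Hence $\dim V_{\gamma(p)}\le d$. ∎

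## Appendix D: Construction of the Calibrated Surrogates

We construct both surrogates in dimension $a(\ell)+t(\ell)$. Together with Lemmas 2 and 4, this proves Theorem 3.

Let $t=t(\ell)$. Take $F=K+\frac\mu2|\cdot|^2\mathbf 1$, $f$, $\rho$ and $A(z,s)$ from Lemma 3. Let $U$ be the compact set of points within distance $\rho/4$ of $f(Q)$.

There are finitely many tie sets, and each $V_A$ has dimension at most $t$. A generic linear map $\Pi:\mathbb R^n\to\mathbb R^t$ is therefore injective on every $V_A$. Fix such a map. For each tie set $A$, fix a matrix $B_A\in\mathbb R^{n\times t}$ with $B_A\Pi x=x$ for all $x\in V_A$.

### D.1 The strongly convex surrogate

**Proof of Theorem 3(a).** Cover $U$ by finitely many open balls of radius $\rho/2$ with centers $z\in U$. Choose smooth nonnegative functions $\pi_z$, compactly supported in these balls, that sum to one on $U$. Define
$$B(u)=\sum_z\pi_z(u)\,B_{A(z,\rho)}.$$
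If $\pi_z(u)>0$, then $A(u,\rho/2)\subseteq A(z,\rho)$. Hence, for $u\in U$ and $r,r'\in A(u,\rho/2)$,
$$B(u)\,\Pi\big(\ell(r)-\ell(r')\big)=\ell(r)-\ell(r').\tag{3}$$

Let $\chi:\mathbb R^t\to[0,1]$ be smooth, compactly supported and equal to one on the unit ball. For $\eta>0$, set
$$M(u,v)=F(u)+\tfrac12|v|^2\mathbf 1-\eta\,\chi(v)B(u)v.$$
The map $(u,v)\mapsto\chi(v)B(u)v$ is smooth and compactly supported, so its values and second derivatives are bounded. Thus $M$ is smooth and, for small $\eta$, strongly convex.

For $q\in Q$, let $(u_q,v_q)$ minimize $\langle q,M\rangle$. Comparing with $(f(q),0)$ gives
$$\tfrac\mu2|u_q-f(q)|^2+\tfrac12|v_q|^2\le\eta\sup_{u,v}\|\chi(v)B(u)v\|_\infty.$$
Fix $\eta$ small enough that also $|u_q-f(q)|<\rho/4$ and $|v_q|<1$ for all $q\in Q$. Then $u_q\in U$, and stationarity in $v$ reads $v_q=\eta B(u_q)^\top q$. By (3), for $r,r'\in A(u_q,\rho/2)$,
$$\big\langle v_q,\Pi\ell(r)-\Pi\ell(r')\big\rangle=\eta\,\big\langle q,\ell(r)-\ell(r')\big\rangle.$$
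Since $\gamma(q)\subseteq A(u_q,\rho/2)$, we obtain
$$\gamma(q)=\operatorname*{arg\,min}_{r\in A(u_q,\rho/2)}\langle v_q,\Pi\ell(r)\rangle.\tag{4}$$
The right side depends only on $(u_q,v_q)$. This is strong IE on $Q$.

For calibration, let $\psi(u,v)$ minimize $\langle v,\Pi\ell(r)\rangle$ over $r\in A(u,\rho/4)$, with an arbitrary value if that set is empty. For $u$ close enough to $u_q$,
$$\gamma(q)\subseteq A(u,\rho/4)\subseteq A(u_q,\rho/2).$$
By (4), for $v$ close enough to $v_q$, every report in $A(u_q,\rho/2)\setminus\gamma(q)$ has a larger score than every report in $\gamma(q)$. Hence $\psi$ takes values in $\gamma(q)$ on a neighborhood of $(u_q,v_q)$. Outside this neighborhood, strong convexity bounds $R_M(\cdot,q)$ away from zero. ∎

### D.2 The polyhedral surrogate

**Proof of Theorem 3(b).**

*Step 1: a loss for each tie set.* Choose $\kappa>0$ with $\|x\|_\infty\le\frac\kappa2\|\Pi x\|_1$ on every $V_A$. For a tie set $A$, let $C_A=\operatorname{conv}\{\ell(r):r\in A\}$ and define
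$$m_A(v)_y=\min_{x\in C_A}\big\{x_y+\kappa\|v-\Pi x\|_1\big\}.$$
This is a polyhedral convex function of $v$, being a partial minimum of one. Let $x_A(v)\in C_A$ minimize $\|v-\Pi x\|_1$. For every $x\in C_A$,
$$\|x-x_A(v)\|_\infty\le\tfrac\kappa2\|\Pi x-\Pi x_A(v)\|_1\le\kappa\|v-\Pi x\|_1.$$
Thus, coordinatewise,
$$m_A(v)\ge x_A(v)\ \text{ for all }v,\qquad m_A(\Pi\ell(r))\le\ell(r)\ \text{ for }r\in A.\tag{5}$$

*Step 2: a polyhedral approximation of $F$.* For a finite set $Z$ containing $0$, define the affine functions and their maximum
$$c_z(u)=\tfrac\mu2\big(|u|^2-|u-z|^2\big),\qquad c(u)=\max_{z\in Z}c_z(u)\ge0.$$
Let $P(\cdot)_y$ be the maximum of the constant $\inf K(\cdot)_y$ and finitely many tangent planes of $K(\cdot)_y$. Put $N=P+c\mathbf 1$. Since $U$ is compact, we can choose $Z$ and the tangent planes so that, for all $u\in U$,
$$\operatorname{dist}(u,Z)\le\rho/4,\qquad\|N(u)-F(u)\|_\infty<\mu\rho^2/64.$$

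Fix $q\in Q$. On the sphere of radius $\rho/4$ about $f(q)$, the function $\langle q,F\rangle$ exceeds its value at the center by at least $\mu\rho^2/32$. So $\langle q,N\rangle$ is larger everywhere on this sphere than at the center. By convexity, $\langle q,N\rangle$ has a global minimizer $u_q$ with $|u_q-f(q)|\le\rho/4$.

*Step 3: the surrogate.* For $z\in Z$, let $A_z=A(z,\rho)$ if this set is nonempty, and let $A_z$ be any tie set otherwise. Choose $\eta>0$ such that, for every tie set $A$ and every $r\in\mathcal R$,
$$\eta\,\|m_A(\Pi\ell(r))-\ell(r)\|_\infty\le3\mu\rho^2/32.$$
Define the polyhedral loss
$$M(u,v)_y=P(u)_y+\max_{z\in Z}\big\{c_z(u)+\eta\,m_{A_z}(v)_y\big\}.$$
Given $(u,v)$, pick $z$ with $c_z(u)=c(u)$ and put $x(u,v)=x_{A_z}(v)$. By (5),
$$M(u,v)\ge N(u)+\eta\,x(u,v).\tag{6}$$
In particular, $M$ is bounded below. Write $x(u,v)=\sum_r\lambda_r\ell(r)$ as a convex combination, and let $\psi(u,v)$ be a report with $\lambda_r\ge1/k$.

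*Step 4: the regret bound.* Let $q\in Q$ and $r\in\gamma(q)$. We claim that for every $z\in Z$ and every label $y$,
$$c_z(u_q)+\eta\,m_{A_z}(\Pi\ell(r))_y\le c(u_q)+\eta\,\ell(r)_y.$$
If $|z-u_q|\le\rho/2$, then $|z-f(q)|\le\rho$, so $r\in A_z$ and (5) applies. Otherwise,
$$c(u_q)-c_z(u_q)\ge\tfrac\mu2\big(\rho^2/4-\rho^2/16\big)=3\mu\rho^2/32,$$
and the claim follows from the choice of $\eta$.

Hence $M(u_q,\Pi\ell(r))\le N(u_q)+\eta\,\ell(r)$, which gives $\underline M(q)\le\underline N(q)+\eta\,\underline\ell(q)$. Combining this with (6), for every $(u,v)$,
$$R_M((u,v),q)\ge R_N(u,q)+\eta\sum_{r'}\lambda_{r'}R_\ell(r',q)\ge\frac\eta k\,R_\ell(\psi(u,v),q).$$
This is the claimed bound, with $C=k/\eta$. It implies calibration on $Q$ because $\mathcal R$ is finite. ∎

## Appendix E: Noisy Targets and Almost Every Target

**Lemma 5.** *For every $\ell$ and $\delta\in(0,1)$,*
$$a(\ell^\delta)\le a(\ell),\qquad d_{\max}(\ell^\delta)\le a(\ell)+t(\ell)\le2\,a(\ell).$$
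*Moreover, $\mathcal C_d=\{\ell\in\mathbb R^{k\times n}:a(\ell)\le d\}$ is closed for every $d$.*

*Proof.* We have $\langle p,T_\delta x\rangle=\langle T_\delta p,x\rangle$. So for any surrogate $M$, the regrets of $T_\delta M$ and $\ell^\delta$ at $p$ equal those of $M$ and $\ell$ at $T_\delta p$. Each component of $T_\delta M$ is a convex combination of components of $M$. Applying $T_\delta$ therefore preserves regularity, smoothness, strong convexity and polyhedrality.

If $F$ is $(T_\delta Q,\varepsilon)$-accurate for $\ell$, then $T_\delta F$ is $(Q,\varepsilon)$-accurate for $\ell^\delta$. This proves $a(\ell^\delta)\le a(\ell)$.

Next, apply Appendix D to the compact set $Q=T_\delta\Delta_n\subseteq\Delta_n^\circ$. For either resulting surrogate $M$, the surrogate $T_\delta M$ is calibrated for $\ell^\delta$ on all of $\Delta_n$. With Lemma 4, this proves the bound on $d_{\max}$.

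Finally, suppose $\ell_j\to\ell$ with $a(\ell_j)\le d$. Pass to a subsequence on which $a(\ell_j)=d'$ is constant. Given $Q$ and $\varepsilon$, choose $j$ so that $\ell_j$ and $\ell$ differ entrywise by at most $\varepsilon$. Any $(Q,\varepsilon)$-accurate surrogate for $\ell_j$ is then $(Q,3\varepsilon)$-accurate for $\ell$. Hence $a(\ell)\le d'\le d$. ∎

**Proof of Theorem 4.** Part (i) follows from Lemmas 2, 4 and 5.

For the remaining parts, let $J=\frac1n\mathbf 1\mathbf 1^\top$ and define, for $s\in\mathbb R$,
$$(\Phi_s\ell)(r)=\big(J+e^{-s}(I-J)\big)\ell(r).$$
These are invertible linear maps with $\Phi_s\Phi_{s'}=\Phi_{s+s'}$. For $s>0$, we have $\Phi_s\ell=\ell^\delta$ with $\delta=1-e^{-s}$. By Lemma 5, the function $s\mapsto a(\Phi_s\ell)$ is nonincreasing. It takes values in $\{0,\dots,n-1\}$. Let
$$E=\{\ell:a(\Phi_{-1/j}\ell)>a(\ell)\text{ for every integer }j\ge1\}.$$

*The bound holds outside $E$.* If $\ell\notin E$, then $\ell$ is a noisy version of some $\ell'=\Phi_{-1/j}\ell$ with $a(\ell')\le a(\ell)$. Lemmas 5 and 2 give
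$$d_{\max}(\ell)\le2\,a(\ell')\le2\,a(\ell)\le2\,d_{\min}(\ell).$$

*$E$ is nowhere dense.* A point of $E$ with $a(\ell)=d$ belongs to $\mathcal C_d$ and is a limit of points outside $\mathcal C_d$. Thus $E$ lies in the union of the boundaries of the finitely many closed sets $\mathcal C_0,\dots,\mathcal C_{n-1}$. This union is nowhere dense.

*Each orbit has at most $n-1$ exceptional parameters.* If $\Phi_{s'}\ell\in E$, monotonicity gives $a(\Phi_s\ell)>a(\Phi_{s'}\ell)$ for every $s<s'$. Distinct such $s'$ therefore have distinct values of $a(\Phi_{s'}\ell)$, all in $\{0,\dots,n-2\}$. This proves (iii).

*$E$ is null.* The function $a$ is lower semicontinuous by Lemma 5, so $E$ is Borel. By Tonelli's theorem and the previous paragraph,
$$\int_{\mathbb R}\operatorname{vol}(\Phi_{-s}E)\,ds=\int_{\mathbb R^{k\times n}}\int_{\mathbb R}\mathbf 1\{\Phi_s\ell\in E\}\,ds\,d\ell=0.$$
So $\Phi_{-s}E$ is null for some $s$. Since $\Phi_s$ is linear, $E$ is null as well. This completes (ii). ∎
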